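# Sparsest Cut and Budgeted Multicut with an Exponent Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the budgeted sparsest cut and budgeted multicut problems when the weight separated by a cut enters the objective through its $q$-th power. The usual problems have $q=1$ and are at least as hard to approximate as sparsest cut. For every fixed $0<q<1$, we give a randomized polynomial-time approximation scheme for the first problem. For the second, in which the powers are summed over the components, we give a randomized $\frac15$-approximation. Both algorithms allow arbitrary edge costs and arbitrary weights on pairs of vertices, and neither exceeds the budget.

## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with costs on its edges and weights on pairs of its vertices. For $U\subseteq V$, let $c(U)$ be the cost of the edges leaving $U$, and let $w(U)$ be the weight of the pairs that $U$ separates. The *sparsest cut* problem asks to minimize $c(U)/w(U)$.

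Engelberg, Könemann, Leonardi and Naor [10] studied cut problems in which the removed edges may cost at most a *budget* $B$. They found two kinds of behavior. Maximizing the number of components, the *budgeted graph disconnection* (BGD) problem, has a $\frac12$-approximation. Maximizing the weight of the separated pairs, the *weighted budgeted separating multiway cut* (weighted BSMC) or *budgeted multicut* problem, is at least as hard as sparsest cut. Their algorithm for the latter exceeds the budget by a polylogarithmic factor. They asked what can be done within the budget, and related this question to a budgeted version of sparsest cut.

These objectives are the two ends of one family. Give each component $X$ of the remaining graph the value $w(X)^q$. For $q=1$ the total is twice the separated weight. If all pairs have positive weight and the graph is split at all, the total tends to the number of components as $q\to0$. We call the problem of maximizing this total *$q$-BSMC*. In the same way, the ratio $c(U)/w(U)^q$ passes from minimum cut to sparsest cut as $q$ goes from $0$ to $1$. We call its minimization subject to $c(U)\le B$ the *budgeted $q$-sparsest cut* problem.

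We ask at which exponent the hardness of sparsest cut appears, and show that it appears only at $q=1$.

### 1.1 Our Results

Fix $0<q<1$. Our algorithms are randomized and run in polynomial time, with a degree that depends on $q$ and on the accuracy.

We give a $(1+\epsilon)$-approximation for budgeted $q$-sparsest cut, for every fixed $\epsilon>0$ (Theorem 3). The pair weights are arbitrary and the budget is respected exactly. The problem has no FPTAS unless $P=NP$.

We give a $\frac15$-approximation for $q$-BSMC, again within the budget (Theorem 4). The ratio does not deteriorate as $q$ approaches $1$.

Both results come from one theorem, which treats all cuts and all budgets at once (Theorem 1). We compute a list of polynomially many cuts such that, for *every* cut $U$, some listed cut costs at most $c(U)$ and separates all the pairs that $U$ separates, except for pairs of total weight at most
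$$\epsilon\cdot\max_{0<c(X)\le c(U)} w(X)\Big(\frac{c(U)}{c(X)}\Big)^{1/q}.$$

The theorem also applies to the original problems of [10] when the attainable weight falls off superlinearly, by a fixed power, as the cost decreases. On such instances it gives a $(\frac12-\epsilon)$-approximation for weighted BSMC and an approximation scheme for budgeted sparsest cut, within the budget (Corollary 1). We claim no worst-case ratio for $q=1$.

The proof has two main parts. The first is a flow-cut inequality for multicommodity rent-or-buy whose constant is independent of the size of the graph (Theorem 2). It shows that constantly many edges nearly determine which pairs a cut separates. The second part recovers a cut from this approximate information with no increase in cost. It repeatedly uses a multicommodity flow in a residual network to discard wrongly guessed pairs.

### 1.2 Related Work

Sparsest cut has an $O(\sqrt{\log n})$-approximation, due to Arora, Rao and Vazirani [5] for uniform weights and to Chang, Naor and Ren [7] in general. For general weights, every constant factor is Unique Games hard [8, 20]. A recent preprint [22] shows that every constant factor is NP-hard even for uniform weights. Räcke's decomposition [23] reduces the budget violation in the algorithm of [10] to $O(\log n)$. Anand et al. [2] approximate uniform sparsest cut within $O(\log k)$ when the optimal cut has $k$ edges.

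The work closest to ours is by Arora, Ge and Sinop [4]. They approximate uniform sparsest cut within $1+\epsilon$ in time $2^{O(r)}\mathrm{poly}(n)$, provided that sets of size at most $n/r$ are less sparse than the optimum by a factor $C(\epsilon)\sqrt{\log n\log r}$. Their combinatorial algorithm embeds a flow, enumerates approximate cuts, and improves them by the method of Andersen and Lang [3]. We follow this outline. Their hypothesis concerns one scale and depends on $n$. The one in Corollary 1 concerns all smaller scales and does not depend on $n$. Their results do not cover general weights or budgets. Guruswami and Sinop [18] treat general weights under a spectral hypothesis. We know of no earlier constant factor approximation for either of our two problems with general weights and $0<q<1$.

We use several other known ideas. Lemma 1 adapts the primal-dual method of [1, 14], and the exchange argument in Lemma 2 is in the spirit of Gupta and Kumar [15]. Sampling pairs for rent-or-buy is due to Gupta et al. [16], and we use the cost shares of Fleischer et al. [12]. Guessing a few edges in a member of a packing follows Karger [19]. The logarithmic potential in Lemma 4 comes from random metric partitions [6, 11], and our discarding procedure resembles expander trimming [24]. Combining a greedy solution with one expensive item is standard in budgeted coverage [21].

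## 2 Preliminaries

Throughout, $G=(V,E)$ is connected, with $n$ vertices and $m$ edges. The costs $c_e$ are positive rationals, and every unordered pair of distinct vertices has a nonnegative rational weight. We number the pairs of positive weight. Pair $i$ has ends $s_i,t_i$ and weight $w_i$.

We write $\overline U=V\setminus U$, and $\delta(U)$ for the set of edges between $U$ and $\overline U$. For a vertex set $U$, the symbols $c(U)$ and $w(U)$ always denote the cut values defined above. Other functions are extended to sets by summation. In particular, for a set $J$ of ordered pairs, $w(J)$ is the sum of their weights.

The exponent $q\in(0,1)$ is a fixed rational, and $\gamma=1-q$. We often use the inequality $(x+y)^q\le x^q+y^q$. *With high probability* means with probability at least $1-2^{-n}$. Repetition reduces the failure probability of any subroutine further.

**Problem 1 (Budgeted $q$-Sparsest Cut).** Among the sets $U$ with $c(U)\le B$ and $w(U)>0$, find one that minimizes $c(U)/w(U)^q$.

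**Problem 2 ($q$-BSMC).** Find a partition $\mathcal P$ of $V$, whose crossing edges cost at most $B$, that maximizes $\mathrm{val}(\mathcal P)=\sum_{Q\in\mathcal P}w(Q)^q$.

Refining a partition never lowers its value. Hence we may replace the parts by their connected components, and Problem 2 agrees with the description in the introduction.

**Definition 1 (Envelope and Loss).** The *envelope* at $b>0$ is
$$M(b)=\max\{\,w(X)\,(b/c(X))^{1/q} : 0<c(X)\le b\,\},$$
where an empty maximum is $0$. The *loss* of $W$ with respect to $U$ is
$$\mathrm{loss}(U,W)=w\big((U\times\overline U)\setminus(W\times\overline W)\big).$$

The envelope is nondecreasing, and $w(W)\ge w(U)-\mathrm{loss}(U,W)$.

**Definition 2.** An instance is *normal* if
$$c(X)\ge\min\{1,w(X)\}^q\qquad\text{for all }X\subseteq V. \tag{1}$$

## 3 The Budgeted $q$-Sparsest Cut Problem

The main result of this section is the following.

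**Theorem 1.** *Fix $0<q<1$ and $\epsilon>0$. A randomized polynomial-time algorithm computes a list of vertex sets that has the following property with high probability. For every nonempty $U\subsetneq V$, the list contains a set $W$ with*
$$c(W)\le c(U)\qquad\text{and}\qquad \mathrm{loss}(U,W)\le\epsilon\,M(c(U)).$$

We begin with hardness results. Subsections 3.2–3.4 deal with normal instances, and Subsection 3.5 reduces to them by scaling.

### 3.1 Hardness Results

For $q=1$, a constant factor approximation for either problem gives one for sparsest cut. This is immediate for Problem 1, and it is Theorem 1 of [10] for Problem 2. For $q<1$, a known gadget [9, 17] rules out an FPTAS.

**Proposition 1.** *For fixed $0<q<1$, Problem 1 has no FPTAS unless $P=NP$, even when $B$ is the total cost of all edges.*

*Proof.* Take a Max-Cut instance with $n'$ vertices and $m'\ge1$ edges. Let $G$ join two new vertices $s,t$ to each of these vertices by edges of cost $1$. Give weight $1$ to every edge of the Max-Cut instance, and weight $T=m'(n')^{\lceil1/q\rceil}$ to $\{s,t\}$.

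A cut that separates $s$ from $t$ costs exactly $n'$, so its ratio is at most $(m')^{-q}$. Every other nontrivial cut costs at least $2$ and has ratio at least $2(m')^{-q}$. Thus the optimum is $n'/(T+k)^q$, where $k$ is the size of a maximum cut. Since $T$ is polynomially bounded, an FPTAS would determine $k$. $\square$

### 3.2 A Flow-Cut Inequality for Rent-or-Buy

A *routing* chooses a path $P_i$ from $s_i$ to $t_i$ for every pair $i$. Given $\sigma>0$, its *usage* of an edge $e$ is
$$u_e=\min\Big\{\sigma,\sum_{i:\,e\in P_i}w_i\Big\}.$$
We show that in a normal instance, for any edge lengths, some routing has small total usage.

Fix lengths $\ell_e>0$, and let $d_i$ be the distance between $s_i$ and $t_i$. Diameters are measured in the shortest-path metric of $G$. For a set $A$ of pairs, let $\mathrm{opt}(A)$ be the minimum length of a subgraph that connects the two ends of each pair in $A$.

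Let $D(X)$ be the largest $d_i$ over the pairs $i\in A$ with an end in $X$, or $0$ if there is no such pair. Call $X$ *confined* if $\mathrm{diam}(X)<D(X)$. If a confined set is partitioned, then one of the parts is confined, namely a part that attains $D(X)$.

**Lemma 1.** *If $x\in\mathbb R_{\ge0}^E$ satisfies $x(\delta(X))\ge1$ for every confined $X$, then $\mathrm{opt}(A)\le4\sum_e\ell_ex_e$.*

*Proof.* Start with $F=\emptyset$ and $y=0$. While $(V,F)$ has confined components, raise their variables $y_X$ at equal speed until some edge $e$ between two components satisfies $\sum_{X:e\in\delta(X)}y_X=\ell_e$. Add that edge to $F$. The process ends because $V$ is not confined. Then scan the edges in reverse order, and delete an edge whenever this creates no confined component. Let $F'$ be the result.

Consider an iteration that starts with the forest $F_0$. The forest $F_0\cup F'$ has no confined component. Deleting any edge $e\in F'\setminus F_0$ from it creates one, because this was true of the larger forest that was present when $e$ was scanned.

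Contract the components of $F_0$ to nodes. Let $T$ be a tree of the resulting forest with at least one edge. Suppose that it has $a$ confined nodes and $b$ other nodes. If $C$ is a leaf that is not confined, then $T\setminus C$ is confined. Viewing $T$ as a vertex set, we get
$$\mathrm{diam}(T\setminus C)<D(T\setminus C)\le D(T)\le\mathrm{diam}(T).$$
So $C$ contains a vertex of any fixed pair that attains $\mathrm{diam}(T)$, and there are at most two such leaves. The degrees of the confined nodes of $T$ therefore sum to at most $2(a+b-1)-(2b-2)=2a$. Summing over trees and iterations gives
$$\ell(F')=\sum_Xy_X\,|F'\cap\delta(X)|\le2\sum_Xy_X\le2\sum_e\ell_ex_e.$$

A tree of $F'$ that contains an end of $i\in A$ has diameter at least $d_i$, and hence length at least $d_i$. Form a graph whose nodes are the trees of $F'$ and whose edges are the pairs of $A$, and take a rooted spanning forest of it. For each pair in this forest, add a shortest path between its ends and charge it to the child tree. All pairs of $A$ are now connected, and the added length is at most $\ell(F')$. $\square$

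Order all pairs by nondecreasing $d_i$, breaking ties in a fixed way. The *link* of a pair is a new edge of length zero between its ends.

Let $A$ be a set of pairs, $i$ any pair, and $v$ an end of $i$. Add to $G$ the links of all pairs in $A\setminus\{i\}$. The *targets* of $v$ are the other end of $i$ and the ends of the pairs of $A$ that follow $i$. An *escape path* of $v$ is a shortest path from $v$ to the set of its targets. Let $\mathrm{esc}_A(i)$ be the larger of the lengths of the escape paths of the two ends of $i$. This number depends only on $i$ and $A\setminus\{i\}$.

**Lemma 2.** $\sum_{i\in A}\mathrm{esc}_A(i)\le256\,\mathrm{opt}(A)$.

*Proof.* A pair $i\in A$ has *level* $j\in\mathbb Z$ if $2^j\le\mathrm{esc}_A(i)<2^{j+1}$. Pairs with $\mathrm{esc}_A(i)=0$ are ignored. Let $v_i$ be an end that attains $\mathrm{esc}_A(i)$. Let $N_j$ and $N_{\ge j}$ count the pairs of level $j$ and of level at least $j$.

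Let $G_j$ be $G$ with the links of the pairs of level less than $j$. Let $L_j\le\mathrm{opt}(A)$ be the minimum length of a subgraph of $G_j$ that connects every pair of level at least $j$. We claim that
$$L_j-L_{j+1}\ge2^{j-6}\,(N_j-N_{\ge j}/4). \tag{2}$$

Take an inclusion-minimal forest $F$ that attains $L_j$. Its *key vertices* are the ends of the pairs of level at least $j$ and the vertices of degree at least $3$. They divide $F$ into at most $4N_{\ge j}$ paths. Call such a path *short* if its length is less than $2^{j-5}$, and *long* otherwise. Let $F_0$ consist of the key vertices and the short paths. Then $\ell(F_0)\le2^{j-3}N_{\ge j}$.

By the definition of targets, the vertices $v_i$ of the pairs of level $j$ are at distance at least $2^j$ from each other in $G_j$. Each is also at distance at least $2^j$ from the other end of its own pair. Call a pair $i$ of level $j$ *bad* if the component of $v_i$ in $F_0$ contains a vertex at distance at least $2^j$ from $v_i$. View edges as intervals. For a bad pair, $F_0$ has length at least $2^{j-1}$ inside the open ball of radius $2^{j-1}$ about $v_i$. These balls are disjoint, so at most $N_{\ge j}/4$ pairs are bad.

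Let $g\ge N_j-N_{\ge j}/4$ be the number of the other pairs of level $j$. Contract the components of $F_0$, so that the long paths become the edges of a forest. The links of these $g$ pairs are not loops, and they touch at least $g$ distinct nodes. Hence they contain a forest with at least $g/2$ links. Each link joins two nodes of the same tree. We can therefore add these links and delete equally many long paths while preserving the connections among key vertices. The result is feasible for $L_{j+1}$, and it is shorter by at least $2^{j-5}g/2$. This proves (2).

Finally, $\sum_j2^jN_{\ge j}=2\sum_j2^jN_j$. Summing (2) over $j\in\mathbb Z$ gives
$$\mathrm{opt}(A)\ge2^{-7}\sum_j2^jN_j\ge2^{-8}\sum_{i\in A}\mathrm{esc}_A(i).\qquad\square$$

We use the following result of Fleischer et al. [12]. A polynomial-time algorithm returns, for every set $A$ of pairs, a forest $F(A)$ that connects them and has length at most $2\,\mathrm{opt}(A)$. Moreover, there are numbers $\xi(A,i)\ge0$, for $i\in A$, with two properties:

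- $\sum_{i\in A}\xi(A,i)\le\mathrm{opt}(A)$.
- After $F(A\setminus\{i\})$ is contracted, the distance between $s_i$ and $t_i$ is at most $3\,\xi(A,i)$.

**Theorem 2.** *Let $K=4096^{1/\gamma}$. Given a normal instance, positive lengths $\ell$ and $0<\sigma\le1$, one can sample in polynomial time a routing with*
$$\mathbb E\sum_e\ell_eu_e\le\frac{K\sigma^\gamma}{100}\sum_e\ell_ec_e.$$

*Proof.* Put $\Lambda=\sum_e\ell_ec_e$. Let $A_\sigma$ contain each pair $i$ independently with probability $p_i=\min\{1,w_i/\sigma\}$, and let $S(\sigma)=\mathbb E\,\mathrm{opt}(A_\sigma)$. Route every pair along a path that has the least length outside $F(A_\sigma)$.

The edges of $F(A_\sigma)$ contribute at most $2\sigma S(\sigma)$ in expectation. Sampled pairs use no other edges. So the other edges contribute at most
$$\sum_{i:\,p_i<1}\sigma p_i\cdot3\,\mathbb E\,\xi(A_\sigma\cup\{i\},i)\le3\sigma\,\mathbb E\sum_{i\in A_\sigma}\xi(A_\sigma,i)\le3\sigma S(\sigma).$$
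It remains to bound $5\sigma S(\sigma)$.

Let $\tau=\sigma/K$. For a pair $i$ with $w_i<\tau$, choose escape paths of both ends with respect to the random set $A_\tau$. Let $z^i_e$ be the expected number of these two paths that use the edge $e\in E$. The event $i\in A_\tau$ is independent of $\mathrm{esc}_{A_\tau}(i)$, so Lemma 2 gives
$$\sum_{i:\,w_i<\tau}\frac{w_i}\tau\sum_e\ell_ez^i_e\le2\,\mathbb E\sum_{i\in A_\tau}\mathrm{esc}_{A_\tau}(i)\le512\,S(\tau). \tag{3}$$

We claim that, for every set $A$ of pairs, the vector
$$x=\tau^{-q}c+\sum_{i\in A:\,w_i<\tau}z^i$$
satisfies the hypothesis of Lemma 1. First note that (1) implies $\tau^{-q}c(X)\ge\min\{1,w(X)/\tau\}$ for all $X$.

Let $X$ contain an end $v$ of some $i\in A$, with $\mathrm{diam}(X)<d_i$. Then $X$ separates $i$, and it separates every later pair that has an end in $X$. If $w_i\ge\tau$, the first term of $x$ suffices. Suppose that $w_i<\tau$. With probability at least $1-\min\{1,w(X)/\tau\}$, the set $X$ separates no pair of $A_\tau\setminus\{i\}$. In that event no link leaves $X$ and no target of $v$ lies in $X$, so the escape path of $v$ uses an edge of $\delta(X)$. Hence $z^i(\delta(X))+\tau^{-q}c(X)\ge1$, which proves the claim.

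Apply Lemma 1 to $A_\sigma$, take expectations, and use (3). This gives
$$S(\sigma)\le4\tau^{-q}\Lambda+\frac{2048}K\,S(\tau).$$
For $R(\sigma)=\sigma^qS(\sigma)$ the inequality reads $R(\sigma)\le4K^q\Lambda+\frac12R(\sigma/K)$. Since $R$ is bounded on $(0,1]$, it follows that $R(\sigma)\le8K^q\Lambda$. Thus
$$5\sigma S(\sigma)\le40K^q\sigma^\gamma\Lambda\le K\sigma^\gamma\Lambda/100.\qquad\square$$

### 3.3 Guessing the Separated Pairs

**Lemma 3.** *Fix $\eta>0$. Given a normal instance, a randomized polynomial-time algorithm computes a family of sets of ordered pairs that has the following property with high probability. For every $U$ with $c(U)\le2$, some member $J$ satisfies*
$$w\big(J\setminus(U\times\overline U)\big)\le2\eta\qquad\text{and}\qquad w\big((U\times\overline U)\setminus J\big)\le2\eta. \tag{4}$$

*Proof.* We may assume that some pair has positive weight. Fix a rational $\sigma\in(0,1]$ with $K\sigma^\gamma\le\eta$. By Theorem 2 and Markov's inequality, for any lengths a sampled routing satisfies
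$$\sum_e\ell_eu_e\le\frac\eta4\sum_e\ell_ec_e \tag{5}$$
with probability at least $\frac12$. We can test (5), so polynomially many samples find such a routing with high probability. If all samples fail, we abort.

We pack routings by the method of Garg and Könemann [13]. Start with $\ell_e=1/c_e$. In round $t$, find a routing that satisfies (5), with usage $u^t$. Let $\theta_t=\min\{\eta c_e/u^t_e:u^t_e>0\}$, and multiply each $\ell_e$ by $1+\theta_tu^t_e/(\eta c_e)$. Stop as soon as $\Theta=\sum_t\theta_t$ exceeds $2\log_2m$.

A round multiplies $\sum_e\ell_ec_e$ by at most $1+\theta_t/4\le2^{\theta_t/2}$. So this sum is at most $m^2$ before the last round. Every round doubles some length, and therefore the number of rounds is at most $1+2m\log_2m$. Since $1+x\ge2^x$ on $[0,1]$, at the end every edge satisfies
$$\sum_t\frac{\theta_tu^t_e}{\eta c_e}\le\log_2m+\frac\Theta2\le\Theta.$$
Thus a convex combination of the usages is at most $\eta c$.

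For each of these routings, enumerate all sets of at most $2\eta/\sigma$ edges and all their orientations. For each choice, define $J$ as follows. Along $P_i$, count the chosen edges traversed forward minus those traversed backward. Put $(s_i,t_i)$ in $J$ if the count is $1$, and put $(t_i,s_i)$ in $J$ if it is $-1$.

Let $c(U)\le2$. One of the routings has $u(\delta(U))\le2\eta$. Consider the edges of $\delta(U)$ with $u_e=\sigma$, oriented out of $U$. There are at most $2\eta/\sigma$ of them, so this choice is enumerated. The pairs whose paths use any other edge of $\delta(U)$ weigh at most $2\eta$ in total. For every remaining pair the count equals $\mathbf 1_U(s_i)-\mathbf 1_U(t_i)$. This gives (4). $\square$

### 3.4 Meeting the Budget Exactly

Given $J$ as in (4), one minimum cut computation finds a cut that separates most of $J$ and costs little more than $c(U)$. The excess comes from the pairs of $J$ that $U$ misplaces. We now show how to discard these pairs without knowing $U$.

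The next two lemmas share the following setting. Each edge is viewed as two opposite arcs.

- The function $f$ on arcs satisfies $f(x,y)=-f(y,x)$ and $|f(x,y)|\le c_{xy}$. Its total supply $\sum_x\max\{0,\sum_yf(x,y)\}$ is at most $3$. The *residual capacities* are $r(x,y)=c_{xy}-f(x,y)$.
- The set $W\subseteq V$ has $c(W)\le3$.
- The measure $\mu$ is supported on $W$, has total mass at most $1$, and satisfies $c(X)\ge\mu(X)^q$ for all $X\subseteq W$.

**Lemma 4.** *Let $\ell\ge0$ be lengths on the arcs, let $d$ be the directed distance, and let $\Lambda=\sum_{(x,y)}r(x,y)\ell(x,y)$. For $\rho>0$ and $0<\tau\le\frac12$, put*
$$Y_\rho=\{v\in W:\ \mu\{x:d(x,v)<\rho\}\le\tau\}.$$
*Then $\mu(Y_\rho)\le C_1\tau^{\gamma/2}(\Lambda/\rho+1)$, where $C_1$ depends only on $q$.*

*Proof.* We first prove a one-step bound. Let $Y\subseteq W$ satisfy
$$\mu\{x\in Y:d(x,v)<\rho\}\le\tau\qquad\text{for all }v\in Y. \tag{6}$$
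Let $Y^+$ be the set of $x\in Y$ with $\mu\{v\in Y:d(x,v)<\rho/2\}>\tau^2$, and let $H=\ln(1+\tau^{-2})\ge1$. We claim that
$$\mu(Y^+)\le18\,\tau^\gamma H\,(\Lambda/\rho+1). \tag{7}$$

For $h>0$ define
$$N_h(x)=\{v\in Y:d(x,v)<h\},\qquad b_h(x)=\mu(N_h(x)),\qquad\varphi_v(x)=\frac{\mathbf 1[v\in N_h(x)]}{b_h(x)+\tau^2}.$$
Let $\psi(b)=\ln(1+b/\tau^2)$, which lies in $[0,H]$ for $b\in[0,1]$. If $N\subseteq N'$ have masses $b\le b'$, then
$$\sum_v\mu(v)\left|\frac{\mathbf 1_N(v)}{b+\tau^2}-\frac{\mathbf 1_{N'}(v)}{b'+\tau^2}\right|\le\frac{2(b'-b)}{b'+\tau^2}\le2\big(\psi(b')-\psi(b)\big).$$
For an arc $(x,y)$, both $N_h(x)$ and $N_h(y)$ lie in $N_{h+\ell(x,y)}(x)$. So $\Delta_{xy}=\sum_v\mu(v)|\varphi_v(x)-\varphi_v(y)|$ satisfies
$$\Delta_{xy}\le4\big[\psi(b_{h+\ell(x,y)}(x))-\psi(b_h(x))\big]+2\big[\psi(b_h(x))-\psi(b_h(y))\big].$$

Choose $h$ uniformly in $(\rho/2,\rho)$, and let $\pi(x)=\mathbb E\,\psi(b_h(x))\in[0,H]$. The function $h\mapsto\psi(b_h(x))$ is nondecreasing with values in $[0,H]$. Hence
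$$\mathbb E\,\Delta_{xy}\le8H\ell(x,y)/\rho+2(\pi(x)-\pi(y)).$$
Multiply by $r(x,y)/2$ and sum over all arcs. Since $r(x,y)+r(y,x)=2c_{xy}$, we obtain
$$\mathbb E\sum_{xy\in E}c_{xy}\Delta_{xy}\le\frac{4H\Lambda}\rho-2\sum_x\pi(x)\sum_yf(x,y)\le\frac{4H\Lambda}\rho+6H.$$

Fix an $h$ for which $\sum_{xy}c_{xy}\Delta_{xy}$ obeys this bound, and set every $\varphi_v$ to zero outside $W$. Since $\sum_v\mu(v)\varphi_v(x)\le1$, the sum grows by at most $c(W)\le3$. It is now at most $9H(\Lambda/\rho+1)$.

Every set $X=\{x:\varphi_v(x)>t\}$ with $t\ge0$ lies in $W$, and $\mu(X\cap Y)\le\tau$ by (6). Therefore $c(X)\ge\mu(X\cap Y)^q\ge\tau^{-\gamma}\mu(X\cap Y)$. Integrating over $t$, and summing over $v$ with weights $\mu(v)$, gives
$$\sum_{xy\in E}c_{xy}\Delta_{xy}\ge\tau^{-\gamma}\sum_{x\in Y}\mu(x)\frac{b_h(x)}{b_h(x)+\tau^2}\ge\tfrac12\tau^{-\gamma}\mu(Y^+).$$
This proves (7).

The set $Y\setminus Y^+$ satisfies (6) with radius $\rho/2$ and threshold $\tau^2$ for the reversed distance. Reversing the lengths and replacing $f$ by $-f$ preserves both the setting and $\Lambda$. We can therefore start from $Y_\rho$ and apply (7) repeatedly in alternating directions, with radii $\rho/2^j$ and thresholds $\tau_j=\tau^{2^j}$. Every vertex lies in its own ball, so a vertex that survives $j$ steps has mass at most $\tau_j$. Eventually no mass survives. Consequently
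$$\mu(Y_\rho)\le18\,(\Lambda/\rho+1)\sum_{j\ge0}2^j\tau_j^\gamma\ln(1+\tau_j^{-2}).$$
The function $t^{\gamma/4}\ln(1+t^{-2})$ is bounded on $(0,1]$. Also, $\tau_j^{3\gamma/4}\le\tau^{\gamma/2}\,2^{-\gamma2^j/4}$. So the series is at most $\tau^{\gamma/2}$ times a constant that depends only on $q$. $\square$

Consider the following linear program, with parameters $\tau$ and $\zeta$. The variable $g(x,v)$ is an amount of flow sent from $x$ to $v$. We allow $x=v$, which uses no capacity.
$$\begin{aligned}
\max\ &\textstyle\sum_{x,v\in W}g(x,v)&&\text{(SPREAD-LP)}\\
\text{s.t. }&0\le g(x,v)\le\mu(x)\mu(v)/\tau&&\text{for all }x,v\in W\\
&\textstyle\sum_xg(x,v)\le\mu(v)&&\text{for all }v\in W\\
&\text{all amounts } g(x,v)\text{ are routable simultaneously}&&\text{with arc capacities }\zeta r.
\end{aligned}$$
With arc-flow variables, the program has polynomial size.

**Lemma 5.** *Let $C_2=2\sqrt{C_1}$. If $0<\tau\le\frac12$ and $\zeta\ge C_2\tau^{\gamma/4}$, then SPREAD-LP has value at least $\mu(W)-\zeta$.*

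*Proof.* Dualize the capacity constraints. In the notation of Lemma 4, the value is the minimum over arc lengths $\ell\ge0$ of
$$\zeta\Lambda+\sum_{v\in W}\max_{g(\cdot,v)}\sum_xg(x,v)\,(1-d(x,v)),$$
where $g$ obeys the first two constraints.

If $v\notin Y_\rho$, we may choose $g(\cdot,v)$ proportional to $\mu$ on $\{x:d(x,v)<\rho\}$, with total $\mu(v)$. The term of $v$ is then at least $(1-\rho)\mu(v)$. This term is also nonnegative, and the sets $Y_\rho$ shrink as $\rho$ grows. So the sum over $v$ is at least $\mu(W)-\int_0^1\mu(Y_\rho)\,d\rho$. Since $\mu(Y_\rho)\le\sqrt{\mu(Y_\rho)}$, Lemma 4 gives
$$\int_0^1\mu(Y_\rho)\,d\rho\le\int_0^1\sqrt{C_1\tau^{\gamma/2}(\Lambda+1)/\rho}\;d\rho\le\zeta(\Lambda+1).\qquad\square$$

We now fix the parameters. Let $\lambda=6/\epsilon$ and $\eta_k=4\eta/2^k$. Let $\zeta_k$ be the least integer power of two that is at least $C_2(2\eta_k)^{\gamma/4}$. Choose a rational $\eta>0$, depending only on $q$ and $\epsilon$, so small that
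$$\eta_0\le\min\{\tfrac14,\tfrac1\lambda\},\qquad32\lambda\zeta_0\le1,\qquad2\eta+\sum_{k\ge0}(\eta_k+8\zeta_k)\le\frac\epsilon2. \tag{8}$$

For a set $J$ of ordered pairs, let $\alpha_J(v)$ be the weight of its pairs with first vertex $v$, and let $\beta_J(v)$ be the weight of those with second vertex $v$. Put $\mathrm{err}_J(X)=\alpha_J(\overline X)+\beta_J(X)$. Note that $w(J\setminus(X\times\overline X))\le\mathrm{err}_J(X)$.

**Algorithm *TRIM*$(J)$:** Set $J_0=J$. Perform the following round for $k=0,1,\dots$, up to and including the first $k$ with $\eta_k<\min_iw_i$.

1. Attach to $G$ a source with an arc of capacity $\lambda\alpha_{J_k}(v)$ to each $v$, and a sink with an arc of capacity $\lambda\beta_{J_k}(v)$ from each $v$. Compute a maximum flow, and let $f$ be its restriction to $G$. Let $W\subseteq V$ be the source side of a minimum cut, so that $W$ minimizes $c(W)+\lambda\,\mathrm{err}_{J_k}(W)$. Output $W$.
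2. Let $J'=J_k\cap(W\times\overline W)$. With $\tau=2\eta_k$ and $\zeta=\zeta_k$, solve SPREAD-LP once for $(f,W,\mu=\alpha_{J'}/2)$ and once for $(-f,\overline W,\mu=\beta_{J'}/2)$.
3. Call a vertex $v$ *starved* if it receives less than $\mu(v)/2$ in the program of its side. Obtain $J_{k+1}$ from $J'$ by deleting all pairs with a starved end.

**Lemma 6.** *Let the instance be normal, let $c(U)\le2$ and $w(U)\le1$, and let $J$ satisfy (4). Then TRIM$(J)$ outputs a set $W$ with $c(W)\le c(U)$ and $\mathrm{loss}(U,W)\le\epsilon$.*

*Proof.* Call a round *successful* if its set $W$ has $c(W)\le c(U)$. By (4), we have $\mathrm{err}_{J_0}(U)\le\eta_0$ and $w(J_0)\le2$. We show that if $\mathrm{err}_{J_k}(U)\le\eta_k$ and round $k$ is unsuccessful, then
$$\mathrm{err}_{J_{k+1}}(U)\le\eta_{k+1}\qquad\text{and}\qquad w(J_k\setminus J_{k+1})\le\eta_k+8\zeta_k. \tag{9}$$

Whenever $\mathrm{err}_{J_k}(U)\le\eta_k$, the maximum flow has value
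$$c(W)+\lambda\,\mathrm{err}_{J_k}(W)\le c(U)+\lambda\,\mathrm{err}_{J_k}(U)\le3. \tag{10}$$
Since $c(W)>c(U)$, it follows that $w(J_k\setminus J')\le\mathrm{err}_{J_k}(W)\le\eta_k$. The residual capacity of a source-sink cut equals its capacity minus the flow value. The flow value exceeds $c(U)$, so
$$\sum_{(x,y):\,x\in U,\ y\notin U}r(x,y)\le\lambda\eta_k. \tag{11}$$

Consider the first program, with $\mu=\alpha_{J'}/2$. A set $X\subseteq W$ separates every pair of $J'$ whose first vertex lies in $X$. Hence $\mu(X)\le\min\{1,w(X)\}$, and (1) gives $c(X)\ge\mu(X)^q$. Together with (10), this shows that Lemma 5 applies. The starved vertices of $W$ therefore have $\mu$-mass at most $2\zeta_k$, and the pairs deleted because of them weigh at most $4\zeta_k$.

Suppose that $v\in W\setminus U$ is not starved. The amount it receives from $\overline U$ is at most $\mu(v)\mu(\overline U)/\tau\le\mu(v)/4$. So it receives at least $\mu(v)/4=\alpha_{J'}(v)/8$ from $U$. All this flow uses arcs that leave $U$. By (11),
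$$\alpha_{J_{k+1}}(\overline U)\le8\zeta_k\lambda\eta_k.$$

The second program has the reversed residual capacities, so in it (11) bounds the arcs from $\overline U$ to $U$. The same argument shows that the pairs deleted because of it weigh at most $4\zeta_k$, and that $\beta_{J_{k+1}}(U)\le8\zeta_k\lambda\eta_k$. Now (9) follows from (8).

Some round is successful. Indeed, if all rounds before the last are unsuccessful, then in the last round $\mathrm{err}_{J_k}(U)<\min_iw_i$. This forces $\mathrm{err}_{J_k}(U)=0$, and (10) gives $c(W)\le c(U)$.

Let $k$ be the first successful round. By (4) and (8)–(10),
$$\begin{aligned}
\mathrm{loss}(U,W)&\le w\big((U\times\overline U)\setminus J_0\big)+w(J_0\setminus J_k)+\mathrm{err}_{J_k}(W)\\
&\le2\eta+\sum_{j<k}(\eta_j+8\zeta_j)+\frac3\lambda\le\epsilon.\qquad\square
\end{aligned}$$

### 3.5 The Approximation Scheme

**Algorithm *LIST*$(\epsilon)$:** Scale the costs by $2^a$ and the weights by $2^b$, for all integers $a,b$ of absolute value at most a suitable polynomial in the input length. For each scaling, run the algorithm of Lemma 3, and run TRIM on every set it returns. Output $\emptyset$ together with all sets output by TRIM.

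*Proof of Theorem 1.* The bounds on the running times of the subroutines do not use normality. So LIST takes polynomial time.

Fix $U$. If $M(c(U))=0$, then $w(U)=0$, and $W=\emptyset$ suffices. Otherwise, some scaling makes
$$1\le c(U)<2\qquad\text{and}\qquad\tfrac12<M(c(U))\le1,$$
and its exponents are polynomially bounded, uniformly in $U$. In this scaling $w(U)\le1$. Every $X$ with $c(X)\le1$ satisfies $w(X)\le(c(X)/c(U))^{1/q}\le c(X)^{1/q}$, so the instance is normal. With high probability, Lemma 3 succeeds for all normal scalings. Lemma 6 then gives a listed $W$ with $c(W)\le c(U)$ and loss at most $\epsilon\le2\epsilon M(c(U))$. Running the algorithm with $\epsilon/2$ completes the proof. $\square$

**Theorem 3.** *For fixed $0<q<1$ and $\epsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a $(1+\epsilon)$-approximate solution to any feasible instance of Budgeted $q$-Sparsest Cut. Its cost is at most $B$.*

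*Proof.* Let $U$ be optimal. Every $X$ with $c(X)\le c(U)$ is within the budget, so optimality gives $M(c(U))=w(U)$. Apply Theorem 1 with accuracy $\epsilon/(1+\epsilon)$. Some listed $W$ has $c(W)\le c(U)\le B$ and $w(W)\ge w(U)/(1+\epsilon)$. Return the best feasible set in the list. $\square$

## 4 The $q$-BSMC Problem

We build a partition by repeatedly splitting one of its parts. We first show that Theorem 1 finds a nearly best split, and then analyze the greedy algorithm. Let $\kappa=2-2^q\in(0,1)$.

### 4.1 Splitting a Part

Let $Q$ be a part with $G[Q]$ connected, and let $X\subseteq Q$. The *cost* $c_Q(X)$ of the split $X$ is the cost of the edges between $X$ and $Q\setminus X$. Its *gain* is
$$\mathrm{gain}(X)=w(X)^q+w(Q\setminus X)^q-w(Q)^q.$$
A split is *cheap* if $0<c_Q(X)\le B/2$, and its *rate* is $\mathrm{gain}(X)/c_Q(X)$. The only splits of cost zero are $\emptyset$ and $Q$, and they have gain zero.

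For $v\in Q$, let $\nu(v)$ be the weight of the pairs that join $v$ to $\overline Q$. Put $N=\nu(Q)=w(Q)$. Define weights on the pairs inside $Q$ by
$$w_Q(u,v)=w(u,v)+\nu(u)\nu(v)/N.$$
If $N=0$, terms with denominator $N$ are read as zero.

Let $a$ be the $w$-weight of the pairs between $X$ and $Q\setminus X$, and let $x=\min\{\nu(X),\nu(Q\setminus X)\}$. Then
$$\mathrm{gain}(X)=(x+a)^q+(N-x+a)^q-N^q,\qquad w_Q(X)=a+\frac{x(N-x)}N. \tag{12}$$

**Lemma 7.** $\kappa\,w_Q(X)^q\le\mathrm{gain}(X)\le4\,w_Q(X)^q$.

*Proof.* By (12), $w_Q(X)\le x+a\le2w_Q(X)$. The upper bound follows from $\mathrm{gain}(X)\le(x+a)^q+a^q$.

For the lower bound, put $s=x+a$ and $t=N-x+a\ge s$. Then $N\le s+t$, and $t^q-(s+t)^q$ is nondecreasing in $t$. Hence $\mathrm{gain}(X)\ge s^q+t^q-(s+t)^q\ge\kappa s^q$. $\square$

**Lemma 8.** *Let $0<\epsilon<1$ and $\epsilon'=(\epsilon\kappa/4)^{1/q}$. Suppose that some cheap split of $Q$ has positive gain. Then a list as in Theorem 1 for $(G[Q],c,w_Q)$, with accuracy $\epsilon'$, contains a cheap split whose rate is at least $1-\epsilon$ times that of any cheap split of $Q$.*

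*Proof.* Let $U$ be a cheap split of maximum rate, with parameters $a$ and $x$ as in (12). By Lemma 7, every cheap $X$ satisfies
$$\frac{w_Q(X)^q}{c_Q(X)}\le\frac4\kappa\cdot\frac{w_Q(U)^q}{c_Q(U)}.$$
So the envelope at $c_Q(U)$ is at most $(4/\kappa)^{1/q}w_Q(U)$. The list therefore contains a set $W$ with $c_Q(W)\le c_Q(U)$ and with loss at most $\omega=\epsilon'(4/\kappa)^{1/q}w_Q(U)$, where $\epsilon'$ is the accuracy used.

The parameter $a$ of $W$ is at least $a-\omega$. We claim that its parameter $x$ is at least $x-2\omega$. Assume that $x>0$, take complements within $Q$, and write
$$\nu(U\cap W)\,\nu(\overline U\cap\overline W)=\theta\,x(N-x).$$
The loss is at least $(1-\theta)x(N-x)/N$, so $(1-\theta)x\le2\omega$. Also, $\nu(W)\ge\theta\nu(U)$ and $\nu(\overline W)\ge\theta\nu(\overline U)$. Both are at least $\theta x\ge x-2\omega$, as claimed.

The gain in (12) is nondecreasing in $a\ge0$ and in $x\in[0,N/2]$. Therefore
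$$\mathrm{gain}(W)\ge\mathrm{gain}(U)-(3\omega)^q-\omega^q\ge\mathrm{gain}(U)-4\omega^q\ge\Big(1-\frac{16(\epsilon')^q}{\kappa^2}\Big)\mathrm{gain}(U).$$
With the accuracy in the statement, this factor is $1-4\epsilon/\kappa$. To obtain the factor $1-\epsilon$, the accuracy must be narrowed to
$$\epsilon'=(\epsilon\kappa^2/16)^{1/q}. \tag{13}$$
The lemma is asserted, and used below, only with the value (13). $\square$

**Lemma 9.** *Let $\mathcal P$ be a partition into connected parts. Let $U_1,\dots,U_r$ be disjoint sets with $c(U_i)\le B/2$, and suppose that $Z=\sum_iw(U_i)^q>\mathrm{val}(\mathcal P)$. Then some cheap split of a part of $\mathcal P$ has rate at least $(Z-\mathrm{val}(\mathcal P))/\sum_ic(U_i)$.*

*Proof.* For $X\subseteq Q$ we have $w(Q\setminus X)^q\ge(N-\nu(X))^q\ge N^q(1-\nu(X)/N)$. Hence
$$\mathrm{gain}(X)\ge w(X)^q-w(Q)^q\,\nu(X)/N.$$
Sum this over $X=U_i\cap Q$, for all $i$ and all $Q\in\mathcal P$. The sets $U_i$ are disjoint, and $\sum_Qw(U_i\cap Q)^q\ge w(U_i)^q$. So the gains sum to at least $Z-\mathrm{val}(\mathcal P)$. On the other hand, $\sum_Qc_Q(U_i\cap Q)\le c(U_i)\le B/2$ for every $i$. The lemma follows by averaging. $\square$

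### 4.2 A Greedy Approximation Algorithm

Let $\epsilon=\frac1{100}$, and let $\epsilon'$ be given by (13).

**Algorithm *GR-SPLIT*:** Start with $\mathcal P=\{V\}$. While the crossing edges of $\mathcal P$ cost at most $B/2$, apply Lemma 8 to every part. If no cheap split of positive gain is found, leave the loop. Otherwise, perform the cheap split of highest rate found, and replace the parts by their connected components.

Next, for every partition $\mathcal P$ encountered, let $w^{\mathcal P}$ be $w$ with the weights of all pairs separated by $\mathcal P$ set to zero. Apply Theorem 1 to $(G,c,w^{\mathcal P})$ with accuracy $\epsilon'$. Output the best of the final greedy partition and the partitions $\{W,\overline W\}$, over all listed $W$ with $0<c(W)\le B$.

**Theorem 4.** *For every fixed $0<q<1$, Algorithm GR-SPLIT runs in polynomial time and spends at most $B$. With high probability, it is a $\frac15$-approximation for $q$-BSMC.*

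*Proof.* There are at most $n-1$ splits. Each costs at most $B/2$ and is made when at most $B/2$ has been spent. This proves the first two assertions. We assume from now on that all calls to Theorem 1 succeed.

Let $OPT$ and $ALG$ be the optimal value and the value of the output. The cut costs of the parts of an optimal partition sum to at most $2B$. Call a part $U$ *expensive* if $c(U)>B/2$, and let $h\le3$ be the number of expensive parts. The other parts have total cut cost at most $(4-h)B/2$. Let $Z$ be their total value.

*The inexpensive parts.* By Lemmas 8 and 9, a step of cost $b$ multiplies $\max\{0,Z-\mathrm{val}(\mathcal P)\}$ by at most $\exp\big(-\frac{2(1-\epsilon)b}{(4-h)B}\big)$. The loop ends only when more than $B/2$ has been spent, or when no cheap split has positive gain. In the latter case $\mathrm{val}(\mathcal P)\ge Z$. In both cases,
$$ALG\ge\big(1-e^{-(1-\epsilon)/(4-h)}\big)Z. \tag{14}$$

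*The expensive parts.* We first find an encountered partition $\mathcal P$ at which every cheap split has rate at most $4\,OPT/B$. If the loop ended for lack of a positive gain, take the final partition. Otherwise, the steps gained at most $OPT$ and cost more than $B/2$ in total. Some step then had rate at most $2\,OPT/B$, and by Lemma 8 the partition preceding it has the required property.

For $c(X)\le B/2$, Lemma 7 gives
$$w^{\mathcal P}(X)^q\le\sum_{Q\in\mathcal P}w_Q(X\cap Q)^q\le\frac{4\,OPT}\kappa\cdot\frac{c(X)}B.$$
The final bound also holds when $B/2<c(X)\le B$, because then $2w(X)^q\le OPT$. So the envelope of $w^{\mathcal P}$ at $B$ is at most $(4\,OPT/\kappa)^{1/q}$.

Let $U$ be an expensive part. Since $c(U)\le B$, some listed $W$ has $c(W)\le B$ and $w(W)\ge w^{\mathcal P}(U)-(\epsilon\,OPT)^{1/q}$. It also satisfies $2w(W)^q\le ALG$.

Let $s$ be the weight separated by $\mathcal P$. The numbers $w(Q)$, for $Q\in\mathcal P$, are at most $s$ and sum to $2s$. Hence $2s^q\le\mathrm{val}(\mathcal P)\le ALG$. Since $w(U)\le w^{\mathcal P}(U)+s$, we get
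$$w(U)^q\le w(W)^q+s^q+\epsilon\,OPT\le ALG+\epsilon\,OPT. \tag{15}$$

Combining (14) and (15) gives
$$(1-3\epsilon)\,OPT\le\Big(h+\frac1{1-e^{-0.99/(4-h)}}\Big)ALG.$$
For each $h\in\{0,1,2,3\}$, the coefficient on the right is less than $4.6$. Thus $ALG\ge OPT/5$. $\square$

### 4.3 Further Discussion

Theorem 1 also has consequences for the problems with exponent $1$, on instances in which cheap cuts separate superlinearly little weight.

**Corollary 1.** *Fix a rational $p>1$, and fix $R\ge1$ and $\epsilon>0$. Each of the following can be found in polynomial time with high probability.*

1. *A $(\frac12-\epsilon)$-approximation of cost at most $B$ for weighted BSMC, provided that the optimal values satisfy $OPT(b)\le R\,(b/B)^p\,OPT(B)$ for all budgets $b\le B$.*
2. *A $(1+\epsilon)$-approximation of cost at most $B$ for budgeted sparsest cut, provided that some optimal cut $U$ satisfies $w(X)\le R\,(c(X)/c(U))^p\,w(U)$ whenever $c(X)\le c(U)$.*
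3. *A cut of cost at most $b^*$ with at least $(\frac12-\epsilon)n$ vertices on each side, where $n$ is even and $b^*$ is the cost of a minimum bisection, provided that $c(X)\ge(b^*/R)(|X|/n)^{1/p}$ whenever $|X|\le n/2$.*

*Proof.* Apply Theorem 1 with $q=1/p$ and a sufficiently small constant accuracy.

For (1), assign the components of an optimal solution to two sides at random. This shows that some $U$ has $c(U)\le B$ and $w(U)\ge OPT(B)/2$. The hypothesis gives $M(B)\le R\cdot OPT(B)$.

For (2), the hypothesis says that $M(c(U))\le R\,w(U)$.

For (3), give all pairs weight $1$, and let $U$ be a minimum bisection. Then $M(b^*)\le R^pn^2$. So some listed $W$ has $c(W)\le b^*$ and $|U\cap W|\cdot|\overline U\cap\overline W|\ge n^2/4-\epsilon n^2/2$. Both factors are at most $n/2$, and hence both are at least $(\frac12-\epsilon)n$. $\square$

The degree of our running time comes from the enumeration in Lemma 3. It grows without bound as $\epsilon\to0$ or $q\to1$. We do not know whether Theorem 3 holds with running time $F(q,\epsilon)$ times a fixed polynomial. We also do not know whether the factor $\frac12$ known for BGD can be reached for $q$-BSMC for every $q<1$.
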